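\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Osc}{Osc}

\begin{document}

\title[Perturbation of weak Poincar\'e inequalities]{Weak Poincar\'e inequalities under perturbations bounded from below: a short proof.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note revisits a theorem of Cattiaux, Cordero-Encinar and Guillin, which transfers a weak Poincar\'e inequality from a probability measure $\nu$ on $\mathbb R^d$ to a probability measure $d\mu=e^{-U}d\nu$ when $U$ is bounded from below. We prove it by testing the inequality for $\nu$ on two explicit functions, without any concentration theorem. The proof also removes a factor $2$ and reduces the radius of the ball on which $U$ has to be controlled. In the printed statement this radius is evaluated at the wrong value of the parameter $s$. We prove the corrected statement for all $s$ and the printed one for $s$ small enough, and we show that the printed one can fail at any given $s<1/4$.
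\end{abstract}

\maketitle

\section{Introduction}

Heavy-tailed probability measures have no spectral gap. The weak Poincar\'e inequality of R\"ockner and Wang \cite{RW},
\begin{equation}\label{eqWP}
\Var_\nu(f)\le\beta_\nu(s)\int|\nabla f|^2\,d\nu+s\,\Osc^2(f),\qquad 0<s<1/4,
\end{equation}
where $\Osc(f)=\sup f-\inf f$, is the usual substitute. The growth of the rate $\beta_\nu$ near $0$ governs the speed at which the associated diffusion approaches equilibrium.

\noindent\textbf{Changing the measure.}
Let $d\mu=e^{-U}d\nu$ be a second probability measure on $\mathbb R^d$. If $U$ is bounded, the comparison argument of Holley and Stroock \cite{HS} carries \eqref{eqWP} over to $\mu$. It uses a lower bound on $U$ to compare the variances and an upper bound to compare the energies. Unbounded perturbations of Poincar\'e and log-Sobolev inequalities are studied in \cite{CG}, and their weak and weighted counterparts in \cite{CCG}. We are concerned with the main perturbation theorem of the latter paper, in which the upper bound on $U$ is only needed on a ball.

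\subsection{The perturbation theorem}

Let $\nu$ have a smooth positive density and satisfy \eqref{eqWP}, let $m$ be a $\nu$-median of $|x|$, and let $U$ be smooth with $U\ge m_U=U(0)$. Set
\begin{equation}\label{eqR}
R(s)=1+m+4\sqrt{\beta_\nu(u(s))}\,\ln\frac1{u(s)},\qquad u(s)=\frac{s}{1+2\beta_\nu(s)}.
\end{equation}
The proof of Theorem 2.5 in \cite{CCG} ends with the inequality
\[
\Var_\mu(f)\le 2e^{\Osc_{B(0,R(t))}U}\beta_\nu(t)\int|\nabla f|^2\,d\mu+7e^{-m_U}t\,\Osc^2(f).
\]
In other words, it establishes
\begin{equation}\label{eqCCG}
\beta_\mu(s)\le 2e^{\Osc_{B(0,R(t))}U}\,\beta_\nu(t),\qquad t=e^{m_U}s/7 .
\end{equation}
In the printed statement, the change of variable from $s$ to $t$ is made in $\beta_\nu$ but not in the radius, which remains $R(s)$. That version is false in general (Proposition \ref{propprinted}), so we take \eqref{eqCCG} as the statement of the theorem.

\subsection{The earlier proof and related work}

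The only earlier proof we know is that of \cite{CCG}. It multiplies $f$, suitably centered, by a linear cutoff and applies \eqref{eqWP}. The product rule leaves an error equal to $1+2\beta_\nu(t)$ times a tail probability. This error is controlled by applying, at the second level $u(t)$, the concentration theorem of Barthe, Cattiaux and Roberto \cite[Theorem 8]{BCR}. That theorem is itself obtained, following \cite{AMS}, by testing \eqref{eqWP} on a sequence of cutoffs, iterating the resulting recursion for the tails, and finally optimizing over a dilation.

We use \eqref{eqWP} twice, at the single level $t$: for a truncated exponential $\psi$ of $|x|$, and for $\max(f,\psi^2)$. The first test gives the required tail information in one line. The second one shows that the energy of $f$ outside a ball can be dropped from \eqref{eqWP}. There is no recursion and no second level, and taking a maximum creates no cross term in the gradient.

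The individual tools are classical. Testing a Poincar\'e inequality on exponentials of a Lipschitz function is a standard way to obtain exponential integrability, see \cite{AS,BL}. The Cauchy--Schwarz bound in Step 1 below appears for instance in the proof of Theorem 1 in \cite{BCR}. Step 3 is the argument of \cite{HS}, applied on a ball as in \cite{CCG}. A different localization of weak Poincar\'e inequalities, for finite Markov chains and by successive removal of sparse cuts, can be found in \cite[Section 6.3]{HJLWZ}.

\subsection{Outline and contributions}

Section \ref{secperturb} contains the complete proof of \eqref{eqCCG}, without the factor $2$ and with a smaller radius, followed by the generalized Cauchy and Subbotin examples. Section \ref{secradius} is not needed for that proof. It shows that the bound with the printed radius $R(s)$ holds for $s$ below a threshold depending on $\beta_\nu$ and $m_U$, and that no threshold can be independent of $U$. The Lyapunov, weighted and log-Sobolev results of \cite{CCG} are not considered here.

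\section{Localization and perturbation of weak Poincar\'e inequalities.}\label{secperturb}

A \emph{rate} for $\nu$ is a non-increasing function $\beta_\nu:(0,1/4)\to(0,\infty)$ such that \eqref{eqWP} holds for all bounded smooth $f$. Larger values of $s$ play no role, since $4\Var_\nu(f)\le\Osc^2(f)$. For the perturbed measure, $\beta_\mu(s)$ denotes the smallest admissible constant at level $s$. We write $\nu(f)=\int f\,d\nu$.

If $\nu$ is absolutely continuous, \eqref{eqWP} extends to bounded Lipschitz functions. Indeed, mollification does not increase the oscillation, and the mollified functions and their gradients converge boundedly almost everywhere.

\begin{theorem}\label{thmmain}
Let $\nu$ be an absolutely continuous probability measure on $\mathbb R^d$ with rate $\beta_\nu$, and let $m$ be a $\nu$-median of $|x|$. Let $d\mu=e^{-U}d\nu$ be a probability measure, where $U$ is measurable, locally bounded, and bounded from below by a constant $m_U$.

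Then, for all $s\in(0,1/4)$,
\begin{equation}\label{eqmain}
\beta_\mu(s)\le \exp\Big(\sup_{B(0,r(t))}U-m_U\Big)\,\beta_\nu(t)
\end{equation}
with
\[
t=e^{m_U}s/7\quad\textrm{and}\quad r(t)=m+4\sqrt{\beta_\nu(t)}\,\ln\big(1+t^{-1/2}\big).
\]
In particular, if $m_U=U(0)$, then \eqref{eqCCG} holds, even without the factor $2$.
\end{theorem}

\begin{proof}
Both measures have mass one, so $m_U\le0$ and $t<1/4$. Write $b=\beta_\nu(t)$ and $B=B(0,r(t))$, and define
\[
\psi(x)=\min\Big\{1\,,\ \sqrt t\,\Big(e^{(|x|-m)_+/(4\sqrt b)}-1\Big)\Big\}.
\]
This Lipschitz function takes values in $[0,1]$, vanishes for $|x|\le m$, and equals $1$ outside $B$. Almost everywhere $4\sqrt b\,|\nabla\psi|\le\psi+\sqrt t$, so that
\begin{equation}\label{eqgrad}
b\,|\nabla\psi|^2\le\frac{\psi^2+t}{8}\le\frac14 .
\end{equation}

\emph{Step 1: testing on $\psi$.} Since $\nu(\psi>0)\le1/2$, the Cauchy--Schwarz inequality gives $\nu(\psi)^2\le\nu(\psi^2)/2$. By \eqref{eqWP} and \eqref{eqgrad},
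\[
\frac{\nu(\psi^2)}2\le\Var_\nu(\psi)\le\frac{\nu(\psi^2)+t}{8}+t,
\qquad\textrm{hence}\qquad \nu(\psi^2)\le3t .
\]

\emph{Step 2: testing on $\max(f,\psi^2)$.} Let $f$ be smooth, bounded and non-constant. The inequality to be proved is invariant under $f\mapsto af+c$, $a\neq0$. We may thus assume that $\inf f=0$, $\sup f=1$ and, replacing $f$ by $1-f$ if necessary, $\nu(f)\le1/2$.

Put $g=\max(f,\psi^2)$. As $f\ge0$ and $0\le g-f\le\psi^2$,
\[
\Var_\nu(g)-\Var_\nu(f)\ge2\Cov_\nu(f,g-f)\ge-2\,\nu(f)\,\nu(g-f)\ge-\nu(\psi^2).
\]
The function $g$ takes values in $[0,1]$, equals $1$ outside $B$, and is Lipschitz. Almost everywhere in $B$ its gradient is either $\nabla f$ or $2\psi\nabla\psi$. Hence $b|\nabla g|^2\le b|\nabla f|^2\mathbf 1_B+\psi^2$ by \eqref{eqgrad}. Applying \eqref{eqWP} to $g$ and using Step 1, we get
\begin{equation}\label{eqlocal}
\Var_\nu(f)\le b\int_B|\nabla f|^2\,d\nu+t+2\,\nu(\psi^2)\le b\int_B|\nabla f|^2\,d\nu+7t .
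\end{equation}

\emph{Step 3: changing the measure.} We have $d\mu\le e^{-m_U}d\nu$ everywhere and $d\nu\le e^{\sup_BU}d\mu$ on $B$. Therefore, by \eqref{eqlocal},
\[
\Var_\mu(f)\le\int(f-\nu(f))^2\,d\mu\le e^{-m_U}\Var_\nu(f)\le e^{\sup_BU-m_U}\,b\int|\nabla f|^2\,d\mu+s,
\]
which is \eqref{eqmain}.

If $m_U=U(0)$, the exponent equals $\Osc_BU$. Moreover $r(t)\le R(t)$, because $1+t^{-1/2}\le1/t\le1/u(t)$ and $\beta_\nu$ is non-increasing. This gives \eqref{eqCCG}.
\end{proof}

\begin{remark}\label{remtail}
Steps 2 and 3 work for any ball $B$ and any Lipschitz $\psi:\mathbb R^d\to[0,1]$ such that $\psi=1$ outside $B$, $4b|\nabla\psi|^2\le1$ and $\nu(\psi^2)\le3t$. If one already knows some $q\geq0$ with $\nu(|x|>q)\le3t$, one can take $\psi=\min\{1,(|x|-q)_+/(2\sqrt b)\}$. Then \eqref{eqmain} holds with $r(t)$ replaced by $q+2\sqrt{\beta_\nu(t)}$.
\hfill$\diamondsuit$
\end{remark}

\begin{example}\label{examp}
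Let $U$ be as in Theorem \ref{thmmain} and let $\gamma>0$. The two rates quoted below are from \cite{CGGR}, see also \cite[Example 2.3]{CCG}.
\begin{enumerate}
\item[(1)] \textbf{Generalized Cauchy distribution.}

If $\nu$ has density proportional to $(1+|x|^2)^{-(\alpha+d)/2}$, $\alpha>0$, then $c\,t^{-2/\alpha}$ is a rate for some constant $c$. In Remark \ref{remtail}, both $q$ and $\sqrt{\beta_\nu(t)}$ can be taken of order $t^{-1/\alpha}$. Thus $U(x)\le C+\gamma\ln(1+|x|)$ implies
\[
\beta_\mu(s)=O\big(s^{-(2+\gamma)/\alpha}\big)\quad\textrm{as }s\to0 .
\]
The bound of \cite[Example 2.7]{CCG} has an additional factor $s^{-2\gamma/\alpha^2}$.

\item[(2)] \textbf{Subbotin distribution.}

If $\nu$ has density proportional to $e^{-|x|^\alpha}$, $0<\alpha<1$, then $c\ln^{2(1-\alpha)/\alpha}(1/t)$ is a rate for some constant $c$. For any $\varepsilon>0$ and small $t$, one can take $q^\alpha=(1+\varepsilon)\ln(1/t)$, and $\sqrt{\beta_\nu(t)}=o(q)$. Thus $U(x)\le C+\gamma|x|^\alpha$ implies $\beta_\mu(s)=O(s^{-\gamma'})$ as $s\to0$, for every $\gamma'>\gamma$.
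\hfill$\diamondsuit$
\end{enumerate}
\end{example}

\section{More on the choice of the radius.}\label{secradius}

We return to the formula displayed in Theorem 2.5 of \cite{CCG}. In the notation \eqref{eqR}, it reads
\begin{equation}\label{eqprinted}
\beta_\mu(s)\le2e^{\Osc_{B(0,R(s))}U}\,\beta_\nu(e^{m_U}s/7).
\end{equation}
Here the ball does not depend on $U$. When $e^{-m_U}$ is large, half of the mass of $\mu$ may lie outside this ball, behind a bottleneck that the right-hand side does not detect.

\begin{proposition}\label{propprinted}
Let $\nu$ have a smooth positive density and a rate $\beta_\nu$. Call $U$ admissible if it is smooth, $U\ge m_U=U(0)$, and $d\mu=e^{-U}d\nu$ is a probability measure.
\begin{enumerate}
\item[(1)] For admissible $U$ and $s\in(0,1/4)$, \eqref{eqprinted} holds whenever $1+2\beta_\nu(s)\ge7e^{-m_U}$. It also holds for all $s\le s_0$, where $s_0>0$ depends only on $\beta_\nu$ and $m_U$. In both cases the factor $2$ can be omitted.
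\item[(2)] For every $s\in(0,1/4)$, there is a bounded admissible $U$ for which \eqref{eqprinted} fails.
\end{enumerate}
\end{proposition}

Both assertions are proved in Appendix \ref{app}.

\appendix

\section{Proofs of Section 3}\label{app}

\noindent\textbf{Proof of Proposition \ref{propprinted}}

\begin{proof}
(1) Let $t=e^{m_U}s/7$. By Theorem \ref{thmmain}, it is enough to check that $r(t)\le R(s)$.

If $1+2\beta_\nu(s)\ge7e^{-m_U}$, then $u(s)\le t$. Hence $\beta_\nu(t)\le\beta_\nu(u(s))$ and $1+t^{-1/2}\le1/t\le1/u(s)$, so $r(t)\le R(s)$. When $\beta_\nu$ is unbounded, this covers all small $s$.

When $\beta_\nu$ is bounded, it has a limit $C\in(0,\infty)$ at $0$. As $s\to0$,
\[
r(t)-m\sim2\sqrt C\,\ln(1/s)\qquad\textrm{and}\qquad R(s)-m\sim4\sqrt C\,\ln(1/s),
\]
so again $r(t)\le R(s)$ for all small $s$.

\medskip
(2) Fix $s$ and write $R=R(s)$. We choose two smooth compactly supported probability densities with respect to $\nu$. The first one, $p_1$, is supported in $\{|x|>R+2\}$. The second one, $p_0$, is supported in $\{|x|<R+1\}$, is positive on $\{|x|\le R\}$, and satisfies $p_0(0)=\max p_0\ge\max p_1$. For $p_0$ one can take the average of two radially non-increasing bumps, each normalized with respect to $\nu$, one wide and the other sufficiently narrow.

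For $0<\varepsilon\le1/2$, define $U_\varepsilon$ and $\mu_\varepsilon$ by
\[
e^{-U_\varepsilon}=(1-\varepsilon)\,\frac{p_0+p_1}2+\varepsilon,\qquad d\mu_\varepsilon=e^{-U_\varepsilon}d\nu .
\]
The function $U_\varepsilon$ is smooth and bounded. It attains its minimum at $0$, since $p_0$ and $p_1$ have disjoint supports. So it is admissible. On $\{|x|\le R\}$ it is bounded uniformly in $\varepsilon$. As $\beta_\nu$ is non-increasing, the right-hand side of \eqref{eqprinted} remains bounded when $\varepsilon\to0$.

Now take a smooth $f:\mathbb R^d\to[0,1]$ equal to $0$ for $|x|\le R+1$ and to $1$ for $|x|\ge R+2$. Then $\Osc(f)=1$ and, as $\varepsilon\to0$,
\[
\Var_{\mu_\varepsilon}(f)\to\frac14>s,\qquad\int|\nabla f|^2\,d\mu_\varepsilon=\varepsilon\int|\nabla f|^2\,d\nu\to0 .
\]
Hence $\beta_{\mu_\varepsilon}(s)\to\infty$, and \eqref{eqprinted} fails for small $\varepsilon$.
\end{proof}

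\end{document}
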